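# VARIATIONAL SUBDIVISION ON SURFACES – CONVERGENCE, SMOOTHNESS AND THE NUMBER OF SINGULAR POINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This work starts from the design method of Hofer, Pottmann and Ravani [7], which carries variational subdivision [9, 10] over to curves on a surface. A polygon on the surface is refined by keeping its vertices and inserting, on the surface, those new vertices which minimize a quadratic energy. Pottmann and Hofer [11] interpreted such a minimization as a footpoint problem and analyzed a projected gradient algorithm for it. Their analysis concerns a single minimization. It does not tell us whether the refined polygons converge to a curve, or how smooth that curve is. We study these questions for the uniform scheme.

Throughout, $M\subset\mathbb R^d$ is a $C^\infty$ surface of any dimension, without boundary and closed as a set. Its *reach* is at least $\rho\in(0,\infty)$, which means that points at distance less than $\rho$ from $M$ have a unique closest point in $M$. Every compact surface has positive reach.

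A *polygon* is a sequence $p=(p_i)_{i\in\mathbb Z}$ in $M$, with edges $\Delta p_i=p_{i+1}-p_i$. It is either periodic (*closed*) or has square summable edges (*open*). A finite polygon becomes an open one if we repeat its end points. For closed polygons, energies and counts refer to one period. A *refinement* of $p$ is a polygon $q$ of the same kind, with twice the period in the closed case, such that $q_{2i}=p_i$. It is *optimal* if it minimizes
$$E_k(q)=\sum_i|\Delta^kq_i|^2$$
among all refinements; here $k\ge1$ is fixed. Starting from $p^0$, the scheme takes as $p^{j+1}$ any optimal refinement of $p^j$.

The rule $f(i2^{-j})=p^j_i$ defines a function on the dyadic numbers. We call $t\in\mathbb R$ *regular* if $f$ extends continuously to a neighborhood of $t$, and *singular* otherwise. Near a regular point the polygons converge uniformly to $f$. We prove the following.

1. For every $k$, the limit has, near each regular point, every Hölder exponent below the critical exponent of the unconstrained scheme. There are no singular points if the input edges are shorter than $\varepsilon_k\rho$, where $\varepsilon_k>0$ depends only on $k$ (Theorem 1).
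2. For $k=2$, the discrete cubic spline energy, **every input polygon yields a $C^2$ limit with at most $\sum_i|\Delta p^0_i|^2/(4\rho^2)$ singular points**. This bound is sharp (Theorem 2). For large $k$ there can be uncountably many singular points (Remark 1).
3. For $k=2$, we characterize the compact surfaces on which no input produces a singular point (Theorem 3). They include the spheres, and the rotation group with the metric of any rigid body. Thus **arbitrary positions of a freely moving rigid body are always refined to a $C^2$ motion** (Theorem 4).
4. For closed input polygons with short edges, the optimal refinements are unique. The algorithm of [11] computes them with full steps, at a rate independent of the number of vertices (Theorem 5).

Subdivision in manifolds is usually analyzed by its proximity to a linear scheme, following Wallner and Dyn [14]. Xie and Yu [16] and Grohs [4] showed that projection onto the manifold preserves the smoothness of linear rules for dense enough data. Hüning and Wallner [8] obtained explicit density bounds on the sphere. Wallner [13] and Dyn and Sharon [2] constructed geodesic rules that converge for all data. These works treat rules with a finite stencil. In our scheme all new vertices are coupled through one nonconvex minimization, and we know of no earlier convergence proof for it. The discrete splines of Heeren, Rumpf and Wirth [5] are different objects, since their intermediate vertices are not kept under refinement.

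Section 3 adapts the proximity method. The main new tool is a monotone quantity, found in subsection 4.1. The way we combine it with a small-data theorem and a least energy per singularity is modeled on the theory of harmonic maps [12].

*Key words and phrases.* variational subdivision, curves on manifolds, footpoint, reach, motion design.

## 2. The refinement step as a footpoint problem

We need two facts about $M$. By Federer [3, Theorem 4.18], for $a,b\in M$ and a unit normal $n$ at $a$,
$$|n\cdot(b-a)|\le\frac{|b-a|^2}{2\rho}.\tag{1}$$
In other words, the open balls of radius $\rho$ around $a\pm\rho n$ miss $M$. It follows that geodesics have curvature at most $1/\rho$. Hence for a tangent vector $\tau$ at $a$, the point $b=\exp_a\tau$ satisfies
$$|b-a|\le|\tau|,\qquad |b-a-\tau|\le\frac{|\tau|^2}{2\rho}.\tag{2}$$

The letters $C,K$ denote constants which depend only on $k$. Constants hidden in $O(\cdot)$ may also depend on $M$ and the data.

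**2.1. The unconstrained scheme.** The linear scheme is well known [9, 17]. We derive the estimates we need by the standard Fourier method [1, Chapter 7]. Let
$$U(\omega)=\frac1{\cos^{2k}(\omega/2)+\sin^{2k}(\omega/2)},\qquad m(\omega)=\cos^{2k}(\omega/2)\,U(\omega),$$
and let $S$ be the subdivision operator given by $\widehat{Sp}(\omega)=2m(\omega)\hat p(2\omega)$. Since $m(\omega)+m(\omega+\pi)=1$, we have $(Sp)_{2i}=p_i$.

The gradient of $E_k$ at $q$ is $2Lq$, where $L$ is the convolution with symbol $(2\sin(\omega/2))^{2k}$. The product of this symbol with $m$ has period $\pi$, so $LSp$ vanishes at odd indices. Writing $x_i=q_{2i+1}$ and $y_i=(Sp)_{2i+1}$, we obtain
$$E_k(q)=(x-y)^TQ(x-y)+E_k(Sp).\tag{3}$$
Here $Q$ is the restriction of $L$ to the odd indices. It couples only indices at distance at most $k$. Its symbol $2^{2k-1}/U(\omega/2)$ lies between $2^k$ and $2^{2k-1}$.

An optimal refinement is therefore a closest point to $y$ on the product of copies of $M$, in the metric $Q$. It exists by compactness, or for open polygons by weak compactness in $\ell^2$.

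The function $m$ is analytic, and $m(\omega)-m(\omega+\pi)=1+O(\omega^{2k})$. Hence $y_i=\sum_n\alpha_np_{i+n}$ with exponentially decaying weights, and
$$\sum_n\alpha_nP(n-\tfrac12)=P(0)\quad\text{for all polynomials }P\text{ of degree}<2k.\tag{4}$$

Define $\varphi$ by
$$\hat\varphi(\xi)=\prod_{l\ge1}m(2^{-l}\xi)=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^{2k}\prod_{l\ge1}U(2^{-l}\xi),$$
and put $4^\beta=\max U(\omega)U(2\omega)$. For $k=1$ we have $\beta=0$. For $k\ge2$, the maximum $2^{k-1}$ of $U$ is attained only where $U(2\omega)=1$, so $\beta<k-1$. Pairing the factors gives
$$|\hat\varphi(\xi)|\le C(1+|\xi|)^{\beta-2k}.$$
The same bound holds in a narrow complex strip, where $\log|U|$ is Lipschitz. Thus $\varphi$ decays exponentially.

On $|\xi|\le2^j\pi$, the product of the first $j$ factors $m(2^{-l}\xi)$ is at most $C\hat\varphi(\xi)$. Dominated convergence and the interpolation property give
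$$(S^jp)_i=\sum_np_n\,\varphi(2^{-j}i-n).\tag{5}$$

Let $s_k$ be the supremum of all $s$ for which $\varphi$ has finite Hölder norm in $C^s(\mathbb R)$. This is the critical exponent of the unconstrained scheme. The bound on $\hat\varphi$ gives $s_1\ge1$, and $s_k>k$ for $k\ge2$. Moreover $s_k\le2k$: if $\varphi$ were $C^{2k}$, the vanishing of $LSp$ at odd indices on all levels would force $\varphi^{(2k)}=0$. Interpolation between the supremum norm and a higher Hölder norm shows that
$$\|\varphi\|_{C^s[n-1,n+1]}\ \text{ decays exponentially in }|n|,\quad\text{for each }s<s_k.\tag{6}$$

**2.2. A local estimate for the footpoint.** Minimality in (3) controls only a sum over all vertices. We now turn it into an estimate for each vertex, using Widman's hole-filling argument [15].

Let $M_i$ be arbitrary nonempty closed sets, and let $x$ minimize $(x-y)^TQ(x-y)$ subject to $x_i\in M_i$. We claim that there is $\eta<1$, depending only on $k$, with
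$$|x_i-y_i|\le C\sup_n\,\eta^{|n|}\operatorname{dist}(y_{i+n},M_{i+n}).\tag{7}$$

Put $v=x-y$, and let $y_n+z_n$ be a closest point of $M_n$ to $y_n$. Let $I_l$ be the set of indices at distance at most $lk$ from $i$, measured cyclically in the closed case. Set
$$V_l=\sum_{n\in I_l}|v_n|^2,\qquad Z_l=\sum_{n\in I_l}|z_n|^2.$$
Let $v',z'$ be the restrictions of $v,z$ to $I_l$, and let $v''$ be the restriction of $v$ to $I_{l+1}\setminus I_l$. Replacing $v$ by $z$ on $I_l$ cannot lower the energy, so
$$v'^TQv'\le z'^TQz'+2(z'-v')^TQv''.$$
The bounds on $Q$ and Young's inequality yield $V_l\le K(Z_l+V_{l+1}-V_l)$. With $\vartheta=K/(K+1)$ this reads $V_l\le\vartheta(Z_l+V_{l+1})$. As the $V_l$ are bounded, iteration gives
$$|v_i|^2=V_0\le\sum_{l\ge0}\vartheta^{l+1}Z_l.$$
This proves (7) for any $\eta<1$ with $\eta^{2k}>\vartheta$. We take $\eta$ so close to $1$ that $|\alpha_n|$ and the norms in (6) for $s=\frac12$ are also at most $C\eta^{|n|}$.

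Now consider the corrections $v^{j+1}=p^{j+1}-Sp^j$, which vanish at even indices, and put $v^0=p^0$. By (5), at dyadic $t$,
$$f(t)=\sum_{j\ge0}\sum_nv^j_n\,\varphi(2^jt-n).\tag{8}$$
Since $\operatorname{dist}(y_i,M)\le|y_i-p_i|\le C\|\Delta p\|_\infty$, estimate (7) gives the crude bound
$$\|\Delta p^j\|_\infty+\|v^{j+1}\|_\infty=O(C^j).\tag{9}$$

## 3. Convergence and smoothness analysis

**3.1. Short edges force convergence.** Let $b$ be a closest point of $M$ to $y_i$. The vector $y_i-b=\sum_n\alpha_n(p_{i+n}-b)$ is normal at $b$, and $|b-p_i|\le2|y_i-p_i|$. So (1) and the Cauchy–Schwarz inequality give
$$\operatorname{dist}(y_i,M)\le\frac1{2\rho}\sum_n|\alpha_n||p_{i+n}-b|^2\le\frac C\rho\sum_n\eta^{|n|}|p_{i+n}-p_i|^2.\tag{10}$$

Fix $t\in\mathbb R$ and put $\theta=\eta^{1/4}$. We measure a sequence $u$ on level $j$ by
$$\|u\|_j=\sup_i\,\theta^{|i-2^jt|}|u_i|.$$
Then
$$|u_{i+n}-u_i|\le|n|\,\theta^{-|n|-|i-2^jt|}\,\|\Delta u\|_j.\tag{11}$$

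We first estimate the linear scheme. By (5), (6) and $\sum_n\varphi(\cdot-n)=1$, each edge of $S^ru$ which descends from the edge $i$ of $u$ has length at most $C2^{-r/2}\sum_n\eta^{|n|}|u_{i+n}-u_i|$. Its index $\nu$ satisfies $|i-2^jt|\le1+|\nu-2^{j+r}t|$. Hence
$$\|\Delta S^ru\|_{j+r}\le C2^{-r/2}\|\Delta u\|_j.\tag{12}$$

For the corrections, (7), (10) and (11) give
$$|v^{j+1}_{2i+1}|\le C\rho^{-1}\theta^{-2|i-2^jt|}\|\Delta p^j\|_j^2.$$
The weight has been squared, but refinement also doubles index distances. Therefore
$$\|v^{j+1}\|_{j+1}\le C\rho^{-1}\|\Delta p^j\|_j^2.\tag{13}$$

Put $w_j(t)=\|\Delta p^j\|_j/\rho$. From $p^{j+r}=S^rp^j+\sum_{l=0}^{r-1}S^{r-1-l}v^{j+l+1}$ we obtain, with some $K\ge1$,
$$w_{j+r}\le K2^{-r/2}w_j+K\sum_{l=0}^{r-1}2^{-(r-l)/2}w_{j+l}^2.$$
Choose $0<\varepsilon_k\le1/(16K^2)$. If $w_j(t)<\varepsilon_k$, induction on $r$ gives
$$w_{j+r}(t)\le2K\,2^{-r/2}\,w_j(t).\tag{14}$$

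There are now two cases.

(**a**) Suppose $w_j(t)<\varepsilon_k$ for some $j$. This inequality persists in a neighborhood of $t$. By (14), the edges of level $l$ over that neighborhood have length $O(2^{-l/2})$. Summing over dyadic intervals shows that $f$ is Hölder continuous with exponent $\frac12$ near $t$. In particular, $t$ is regular.

(**b**) Suppose $w_j(t)\ge\varepsilon_k$ for all $j$. Then each level has an edge with $|\Delta p^j_i|\ge\varepsilon_k\rho\,\theta^{-|i-2^jt|}$, and (9) forces $|i-2^jt|=O(j)$. These edges have length at least $\varepsilon_k\rho$, and their parameters tend to $t$. So $t$ is singular.

**3.2. The constraint does not reduce the smoothness.** Suppose that $f$ is locally $C^\sigma$ on the regular set, where $\frac12\le\sigma<s_k$ and $\sigma$ is not an integer. We have just proved this for $\sigma=\frac12$. Put
$$\sigma'=\min\{\sigma+\min(\sigma,1),\,2k\}.$$

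Let $h=2^{-j}$, and let $t=(i+\frac12)h$ lie in a fixed compact interval of regular points. All sums below have exponentially decaying weights. By (9), terms whose parameters stay a fixed distance away from $t$ contribute less than any power of $h$, and we may disregard them.

Near $f(t)$, the surface is the graph of a smooth map $g$ from the tangent space to the normal space, with $g(0)=0$ and $Dg(0)=0$. The derivatives of $g$ are bounded uniformly in $t$. For small $z$, write
$$f(t+z)-f(t)=\tau(z)+g(\tau(z)).$$
Taylor's formula gives $\tau(z)=P(z)+O(|z|^\sigma)$, where $P(0)=0$ and $\deg P<2k$. Both $\tau$ and $P$ are $O(|z|^{\min(\sigma,1)})$. Since $Dg(0)=0$,
$$g(\tau(z))=g(P(z))+O(|z|^{\sigma+\min(\sigma,1)})=P_1(z)+O(|z|^{\sigma'}),$$
with another polynomial $P_1$ satisfying $P_1(0)=0$ and $\deg P_1<2k$.

By (4), both polynomials drop out of
$$y_i-f(t)=\sum_n\alpha_n\big[f(t+(n-\tfrac12)h)-f(t)\big].$$
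This vector thus has a tangential part $O(h^\sigma)$ and a normal part $O(h^{\sigma'})$. As $g$ vanishes to second order and $2\sigma\ge\sigma'$, we get $\operatorname{dist}(y_i,M)=O(h^{\sigma'})$.

By (7), the corrections $v^j$ are $O(2^{-j\sigma'})$ over compact intervals of regular points. For $s<s_k$, the $j$th term of (8) then has $C^s$ norm $O(2^{j(s-\sigma')})$ on such intervals, by (6). So $f$ is locally $C^s$ for all $s<\min(\sigma',s_k)$. Since $\sigma'\ge\min(\sigma+\frac12,s_k)$, finitely many repetitions reach any $s<s_k$. We have proved:

**Theorem 1.** *For each $k\ge1$ there is $\varepsilon_k>0$, depending only on $k$, such that the following holds for every input polygon on a surface of reach at least $\rho$.*

*(i) Near each regular point, $f$ is $C^s$ for all $s<s_k$. In particular it is $C^k$ there if $k\ge2$.*

*(ii) For each singular point $t$ there are edges of length at least $\varepsilon_k\rho$, one on each level, whose parameters tend to $t$.*

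*(iii) If $\|\Delta p^0\|_\infty<\varepsilon_k\rho$, there are no singular points.*

The exponent $s_k$ cannot be improved, since $M$ may be a linear subspace.

## 4. Arbitrary input polygons and the second order energy

In this section $k=2$, except in Remark 1. We make no assumption on the edge lengths.

**4.1. A quantity which does not increase.** For three points $a,c,b$, define
$$G(a,c,b)=2|c-a|^2+2|b-c|^2+|a-2c+b|^2.$$
Completing the square gives
$$G(a,c,b)=3|b-u|^2+\tfrac83|c-a|^2,\qquad u=c+\tfrac13(c-a).\tag{15}$$

The *triples* of a polygon $q$ are $(q_{2i-1},q_{2i},q_{2i+1})$. Each edge belongs to exactly one of them. Let $H(q)$ be the sum of $G$ over all triples. So $H(q)$ is $2E_1(q)$ plus the squared second differences centered at the even vertices.

If $q$ refines $p$, the parallelogram law shows that $2E_1(q)$ is $E_1(p)$ plus the squared second differences centered at the odd vertices. Consequently
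$$H(q)=E_1(p)+E_2(q).\tag{16}$$
Hence *the optimal refinements are exactly those which minimize $H$.*

The advantage of $H$ is that some refinement leaves it unchanged. Let $Tp$ be the refinement in which each new vertex is a copy of the adjacent odd vertex of $p$:
$$Tp=(\dots,p_{-1},p_{-1},p_{-1},\ p_0,\ p_1,p_1,p_1,\ p_2,\ p_3,p_3,p_3,\dots).$$
It lies in $M$. Its triples are those of $p$, together with constant triples, so $H(Tp)=H(p)$. Writing $H_j=H(p^j)$, we conclude that $H_{j+1}\le H_j$. Comparing $p^1$ with the refinement $q_{2i+1}=p^0_i$ gives
$$3E_1(p^0)\ge H_1\ge H_2\ge\dots\ge0.\tag{17}$$

**4.2. Counting the singular points.** By (17), $\delta_j=H_j-H_{j+1}$ tends to zero. The refinement $Tp^j$ is optimal up to $\delta_j$. We use this to show that long edges carry a definite amount of $H$.

Consider triples $(a,c,b)$ of $p^j$ along a sequence of levels $j\to\infty$, and suppose that their longer edges are bounded below by a positive constant. We claim that
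$$\liminf G(a,c,b)\ge12\rho^2.\tag{18}$$
By symmetry assume $|b-c|\ge|c-a|$. With $u$ from (15), put $r=|c-a|$ and $R=|b-u|$. Both are bounded, by (17).

*Step 1: the point $u$ is close to the normal space at $b$.* In $Tp^j$, replace the copy of $b$ next to $c$ by any $b'\in M$. This affects two triples, which become $(a,c,b')$ and $(b',b,b)$. Hence
$$3|b-u|^2\le3|b'-u|^2+3|b'-b|^2+\delta_j.\tag{19}$$
Let $\tau$ be the tangential part of $u-b$ at $b$. Take $b'=\exp_b(\lambda\tau)$ with $\lambda=1/(2+R/\rho)$. By (2),
$$|b'-u|^2+|b'-b|^2-|b-u|^2=2|b'-b|^2-2(b'-b)\cdot(u-b)\le-\lambda|\tau|^2.$$
So $3\lambda|\tau|^2\le\delta_j$, and $\tau\to0$. The open balls of radius $\rho$ tangent to $M$ at $b$ miss $M$. Therefore
$$\operatorname{dist}(u,M)\ge\min(R,\,2\rho-R)-o(1).\tag{20}$$

*Step 2: the point $u$ is close to $M$.* By (1), the normal part of $u-c=\frac13(c-a)$ at $c$ has length at most $r^2/(6\rho)$. Its tangential part has length at most $r/3$. Thus (2) gives
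$$\operatorname{dist}(u,M)\le\frac{r^2}{6\rho}+\frac{r^2}{18\rho}=\frac{2r^2}{9\rho}.\tag{21}$$

*Step 3: comparison.* If $R\ge\rho$, then (20) and (21) give $R\ge2\rho-2r^2/(9\rho)-o(1)$. Using $R^2\ge4\rho R-4\rho^2$, we find
$$G=3R^2+\tfrac83r^2\ge12\rho R-12\rho^2+\tfrac83r^2\ge12\rho^2-o(1).$$
If $R<\rho$, then
$$\tfrac23|b-c|\le R\le\frac{2r|b-c|}{9\rho}+o(1).$$
As $|b-c|$ is bounded below, $r\ge3\rho-o(1)$, and $G\ge24\rho^2-o(1)$. This proves (18).

Now take any $N$ distinct singular points. By Theorem 1(ii), each has a triple with a long edge on every level, and these $N$ triples are distinct on high levels. By (17) and (18), $12\rho^2N\le3E_1(p^0)$.

Equality can occur. Let $M$ consist of two parallel hyperplanes at distance $2\rho$. Let $p^0$ switch $N$ times between two opposite points, with no two switches on adjacent edges. Then $E_1(p^0)=4\rho^2N$. The $N$ corresponding closed parameter intervals are disjoint, and $f$ cannot be continuous on any of them.

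**Theorem 2.** *Let $k=2$, and let $M$ have reach at least $\rho$. For every input polygon and every choice of optimal refinements, the number of singular points is at most*
$$\frac1{4\rho^2}\sum_i|p^0_{i+1}-p^0_i|^2.$$
*Away from these points the polygons converge locally uniformly to a curve of class $C^s$ for all $s<s_2$, and in particular of class $C^2$. The constant $1/4$ is best possible.*

In particular, the whole limit curve is $C^2$ whenever $\sum_i|\Delta p_i^0|^2<4\rho^2$.

*Remark 1.* Finiteness fails for all sufficiently large $k$. Take $M=\mathbb R\times\mathbb Z$ and an input whose second coordinate is not constant. The two coordinates are refined separately, the first by the linear scheme. The singular set is closed and nonempty. We show that it has no isolated point, so that it is uncountable.

Near an isolated singular point, the second coordinate on high levels agrees, over arbitrarily long windows, with a nonconstant integer sequence $q=(\dots,a,a,c,b,b,\dots)$. Let $\mu=\max(|c-a|,|b-c|)$. The Fourier transform $F$ of $\Delta q$ satisfies $\mu|\sin\omega|\le|F(\omega)|\le2\mu$.

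Let $\Lambda$ be the convolution with symbol $(2-2\cos2\omega)(2-2\cos\omega)^2$. Then $\Lambda q$ is an integer sequence with finite support. Subtract $(\Lambda q)_i$ from $q_i$ at each odd $i$. The transform $\tilde F$ of the new edges is $O(\mu)$ everywhere, and at $\omega=\pi+\xi$ it satisfies
$$\tilde F=(1-32\xi^2+O(\xi^4))\,F+O(\mu|\xi|^5),$$
with absolute constants. Hence $|\tilde F|^2-|F|^2\le-\mu^2\xi^4$ on a fixed neighborhood of $\pi$. The change of $E_k$ is the mean of $(|\tilde F|^2-|F|^2)(2\sin(\omega/2))^{2k-2}$. The weight concentrates exponentially at $\pi$, so this mean is negative for all $k$ beyond an absolute constant. That contradicts optimality. We do not know the largest $k$ for which the singular set is always finite.

**4.3. Surfaces on which the scheme always converges.** Call $(a,c,b)\in M^3$ a *stationary triple* if the three points are not all equal and the open polygon
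$$(\dots,a,a,a,\ c,\ b,b,b,\dots),\qquad c\text{ at index }0,\tag{22}$$
is an optimal refinement of itself. By truncation in $\ell^2$, it suffices to test optimality against changes of finitely many odd vertices.

If a stationary triple exists, the scheme may repeat (22) forever, and then $t=0$ is singular. Applying (18) to this sequence shows that
$$G(a,c,b)\ge12\rho^2\quad\text{for every stationary triple.}\tag{23}$$

Conversely, let $M$ be compact, and suppose that some input produces a singular point. On each level $j$ choose an edge $i_j$ of length at least $\varepsilon_2\rho$. Along a subsequence of levels, all the limits
$$q^l_i=\lim_jp^{j+l}_{2^li_j+i},\qquad l\ge0,\ i\in\mathbb Z,$$
exist. The sequence $q^0$ is not constant, and $q^{l+1}_{2i}=q^l_i$. No change of finitely many odd vertices lowers the energy of $q^{l+1}$.

For $l\ge1$, the triples of $q^l$ are limits of triples of $p^{j+l}$. Thus $H(q^l)\le H_1$, and by (18) each nonconstant triple contributes at least $12\rho^2$. So the number of nonzero edges of $q^l$ is bounded independently of $l$.

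This number cannot decrease with $l$, since an edge is the sum of its two children. It is therefore eventually constant. From then on, each nonzero edge has exactly one nonzero child, and zero edges have only zero children. The parameter intervals of each such chain of edges shrink to a point.

Fix one of these points. Either one chain shrinks to it, or two adjacent chains do, and in the latter case they meet at an even vertex on all later levels. The index distance to all other nonzero edges tends to infinity. Hence, up to an even shift, $q^l$ agrees with a polygon (22) on windows of unbounded length. Here $a$ and $b$ are fixed, and $c$ is either fixed or one of $a,b$. Some triple occurs infinitely often, and that triple is stationary.

Finally, let surfaces $M_\nu$ of reach at least $\rho'>0$ converge to $M$ in the Hausdorff metric, and suppose each has a stationary triple. A subsequence of these triples converges, and the limit is nonconstant by (23). Any change of finitely many vertices within $M$ can be approximated within $M_\nu$. So the limit triple is stationary.

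**Theorem 3.** *Let $k=2$, and let $M$ be compact. The scheme converges to a $C^2$ curve for all closed and open input polygons, and all choices of optimal refinements, if and only if $M$ has no stationary triple.*

*If $M$ has none, then for each $\rho'>0$ the same is true of all surfaces of reach at least $\rho'$ which are sufficiently close to $M$ in the Hausdorff metric.*

*Remark 2.* Convexity does not suffice. On the ellipsoid $|\xi|^2/9+h^2=1$, take a closed polygon whose vertices are the two poles $(0,\pm1)$, both of which occur. In any refinement, move each new vertex $(\xi_i,h_i)$ to the nearer pole. By (3), the energy of the $\xi$-coordinates drops by at least $4\sum|\xi_i|^2$. The partial derivatives of the energy of the $h$-coordinate are bounded by $32$, so that energy grows by at most $32\sum(1-|h_i|)\le\frac{32}9\sum|\xi_i|^2$. Optimal refinements thus consist of poles only, and $f$ cannot be continuous.

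**4.4. Spheres and rigid body motions.** We first derive a property of any stationary triple. As a function of one vertex $q_i$, the energy $E_2$ is, up to a constant,
$$6\,\big|q_i-\tfrac16(4q_{i-1}+4q_{i+1}-q_{i-2}-q_{i+2})\big|^2.$$
Applied to the vertex $q_1$ of (22), this shows that $b$ is a closest point of $M$ to
$$y_+=\tfrac16(4c-a+3b).$$

Suppose $b'\ne b$ is another closest point. Replacing $q_1$ by $b'$ gives another optimal refinement. In it, $q_3=b$ must be closest to $b-\frac16(b'-b)$. So $b'-b$ is normal at $b$, and (1) gives $|b'-b|\ge2\rho$. Thus *$b$ is an isolated closest point to $y_+$.* The same holds with $a$ and $b$ exchanged.

Now let $1\le m\le n$ and $n\ge2$. Let $M$ be the set of $n\times m$ matrices with orthonormal columns, and with determinant $1$ if $m=n$. We use the inner product
$$\langle X,Y\rangle=\operatorname{tr}(XJY^T),\tag{24}$$
where $J$ is any symmetric positive definite matrix. For $m=1$ this is a sphere, and for $m=n$ it is the rotation group. Suppose $(a,c,b)$ is a stationary triple.

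All points of $M$ have the same norm, so $b$ is an isolated maximizer of $\langle y_+,X\rangle$ on $M$. The first order condition says that
$$(4c-a)J=bP\quad\text{with a symmetric matrix }P.\tag{25}$$
Up to the factor $\frac16$, the maximized function is then
$$\Psi(X)=\operatorname{tr}\big(b(P+3J)X^T\big).$$
For every vector $\xi$, the triangle inequality and (25) give
$$|P\xi|=|4cJ\xi-aJ\xi|\ge3|J\xi|.\tag{26}$$
So $P$ is invertible, and every unit eigenvector $\xi$ with a negative eigenvalue satisfies $\xi^T(P+3J)\xi\le0$. We show that no such eigenvector exists.

(**a**) Let $m<n$. Choose a unit vector $e$ orthogonal to the columns of $b$. The curve
$$X(\psi)=b+\big((\cos\psi-1)\,b\xi+\sin\psi\;e\big)\xi^T$$
lies in $M$, and $\Psi(X(\psi))-\Psi(b)=(\cos\psi-1)\,\xi^T(P+3J)\xi\ge0$. So $b$ is not an isolated maximizer, a contradiction.

(**b**) Let $m=n$. The matrices $4c-\lambda a$, $0\le\lambda\le1$, are invertible, so $\det P>0$. A negative eigenvalue therefore yields two orthonormal eigenvectors $\xi_1,\xi_2$ with negative eigenvalues. Let $Z(\psi)$ be the rotation by $\psi$ in their plane. Then
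$$\Psi(bZ(\psi))-\Psi(b)=(\cos\psi-1)\sum_{l=1}^2\xi_l^T(P+3J)\xi_l\ge0,$$
which gives the same contradiction.

Hence $P$ is positive definite. By (26), $\|JP^{-1}\|\le\frac13$, so the eigenvalues of $P^{-1/2}JP^{-1/2}$ are at most $\frac13$. Thus $P-J$ is positive definite too. In the same way, $(4c-b)J=aP'$ with $P'-J$ positive definite. But
$$b(P-J)=(4c-a-b)J=a(P'-J).$$
Uniqueness of the polar decomposition gives $a=b$. Then (25) reads $b(P+J)=c\,(4J)$, and uniqueness gives $b=c$. So there is no stationary triple.

To apply this to motions, represent a rigid body as in [6] by feature points $\xi_1,\dots,\xi_N$ which span $\mathbb R^n$ and have their centroid at the origin. A position, with rotation $X$ and translation $z$, is the point $(X\xi_l+z)_l\in\mathbb R^{nN}$. The ambient squared norm is $N|z|^2+\operatorname{tr}(XJX^T)$ with $J=\sum\xi_l\xi_l^T$. The energy therefore splits. Translations follow the linear scheme, and rotations follow the scheme for the metric (24). Theorem 3 now gives:

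**Theorem 4.** *Let $k=2$. On a sphere of positive dimension, and on a connected Stiefel manifold or rotation group with any metric (24), the scheme converges for every input polygon and every choice of optimal refinements. The limit is $C^s$ for all $s<s_2$, and in particular $C^2$. The same holds on the manifold of all positions of a rigid body.*

## 5. Computation with the projected gradient algorithm

We return to arbitrary $k$ and consider a closed polygon $p$. The algorithm of [11] with full steps, applied to (3), takes the following form.

**Algorithm 1.** *Computes the new vertices $x$ of a refinement of $p$. Compute the unconstrained solution $y$, and start with closest points $x_i\in M$ to the $y_i$. Then repeat two steps.*

1. *Let $\Pi$ be the $Q$-orthogonal projection onto the product of the tangent spaces $T_{x_i}M$. Compute $\tilde x=x+\Pi(y-x)$.*
2. *Replace each $x_i$ by a closest point of $M$ to $\tilde x_i$.*

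Step 1 requires the solution of a cyclically banded linear system. For the error estimate, let $x^*$ be any minimizer, and put $e=x-x^*$ and $D=\max_i\operatorname{dist}(y_i,M)$. All norms below are maximum norms. By (7), $\|x^*-y\|\le CD$, so the initial error is at most $CD$. We have
$$\tilde x-x^*=(e-\Pi e)+\Pi(y-x^*).\tag{27}$$

Estimate (7), applied with $M_i=T_{x_i}M$, gives
$$\|u-\Pi u\|\le C\max_i\operatorname{dist}(u_i,T_{x_i}M)$$
for every $u$. So $\|\Pi\|\le C$, and by (1) the first term of (27) is at most $C\|e\|^2/\rho$.

For the second term, put $\lambda=Q(y-x^*)$. Then $\|\lambda\|\le CD$, and $\lambda_i$ is normal at $x_i^*$. Let $\tau$ be tangent at $x_i$ with $|\tau|=|e_i|$, and let $b=\exp_{x_i}\tau$. Write
$$\tau=(b-x_i^*)-(x_i-x_i^*)-(b-x_i-\tau).$$
By (1) and (2), $|\lambda_i\cdot\tau|\le3|\lambda_i||e_i|^2/\rho$. So the tangential part $\lambda_i'$ of $\lambda_i$ at $x_i$ has length at most $CD\|e\|/\rho$.

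The vector $Q^{-1}(\lambda-\lambda')$ is $Q$-orthogonal to the tangent spaces, which gives $\Pi(y-x^*)=\Pi Q^{-1}\lambda'$. Also $\|Q^{-1}\|\le C$, since the symbol of $Q^{-1}$ is analytic. Step 2 at most doubles the distance to $x^*$. The new error thus satisfies
$$\|e_+\|\le\frac C\rho\,(D+\|e\|)\,\|e\|.\tag{28}$$

If $\|\Delta p^0\|_\infty<\varepsilon_k\rho$, then (10) and (14) give $D\le C2^{-j}\varepsilon_k^2\rho$ on level $j$. After decreasing $\varepsilon_k$, induction shows that every iteration reduces the error by the factor $2^{-j-1}$ or better. The iterates converge to $x^*$. Since $x^*$ was an arbitrary minimizer, the minimizer is unique.

**Theorem 5.** *The constant $\varepsilon_k>0$ can be chosen, depending only on $k$, so that the following holds. If $p^0$ is closed and its edges are shorter than $\varepsilon_k\rho$, then every $p^j$ has a unique optimal refinement. Algorithm 1 converges to it, and in the maximum norm its errors satisfy*
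$$\|e_+\|\le2^{-j-1}\|e\|,$$
*whatever the number of vertices and the dimensions of $M$ and $\mathbb R^d$.*

For closed input on the manifolds of Theorem 4, the edges become this short after finitely many levels. On the coarser levels, we do not claim that Algorithm 1 finds a global minimizer.
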